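# Cutoff for the Leaf Labels in a Markov Chain on Cladograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Aldous's chain on $n$-leaf cladograms, a random leaf is repeatedly moved to a random edge. The chain needs order $n^2$ steps to mix. We ask when the labeling of the leaves becomes uniform given the current unlabeled shape. We prove that from every starting tree this happens with a total variation cutoff, with window $O(n\log\log n)$, at a time which depends on the tree. To first order the time is $\frac12 n\log n$ for the balanced tree with $n=2^k$ leaves, $\frac34 n\log n$ for the caterpillar, and $n\log n$ for almost all trees. The constants which occur are exactly those in $[\frac12,1]$.

AMS 2020 subject classification: 05C05, 60C05, 60J10.

Key words and phrases. Cladogram, cutoff, duality, Markov chain, relative entropy.

## 1 Introduction

Let $\mathbf T_n$ be the set of *cladograms* on $[n]=\{1,\dots,n\}$. These are the unrooted trees whose leaves are labeled by $[n]$ and whose other vertices, the *branchpoints*, are unlabeled and have degree 3. Aldous [1] studied the chain on $\mathbf T_n$ which moves one leaf at a time, and placed its mixing time between orders $n^2$ and $n^3$. Schweinsberg [20] showed that the relaxation time has order $n^2$, and Féray and Teyssier [9] recently showed the same for the mixing time. Diffusion analogs are constructed in [11, 14].

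A cladogram consists of an unlabeled *shape* and a labeling of that shape, and it is the shape which moves slowly. Aldous remarks in passing that the labels are randomized after order $n\log n$ steps. Féray and Teyssier [9, section 1.4] compare the motion of the labels to the random-to-random shuffle, and report that its dependence on the tree prevented them from making the comparison rigorous. Coupon collecting does not by itself give a proof. A moved leaf carries its label from one place to another, and the shape holds information about where leaves were removed and added.

We ask how the time needed to randomize the labels depends on the starting tree. We know of no earlier work on this question.

### 1.1 Model and results

A step of the chain $(X_s)$ deletes a uniformly chosen leaf, suppresses the resulting vertex of degree 2, and attaches the leaf to the middle of one of the $2n-5$ remaining edges, chosen uniformly. Write $P$ for the transition matrix and $\mu_s$ for the law of $X_s$ when $X_0=x$.

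Permutations of $[n]$ act on $\mathbf T_n$ by relabeling. For a law $\mu$, let $\bar\mu$ be its average over all relabelings. Under $\bar\mu$ the shape has the same law as under $\mu$, and the labeling is uniform given the shape. Define the *label mixing time* $\tau(x)$ by
$$\delta(x,s):=\|\mu_s-\bar\mu_s\|_{TV},\qquad \tau(x):=\min\{s:\delta(x,s)\le 1/4\}.$$
Since $P$ commutes with relabeling, $\delta(x,s)$ is nonincreasing in $s$.

Let $R(x)$ be the number of orbits of the automorphism group of the shape of $x$ on its leaves. A *caterpillar* is a cladogram whose branchpoints lie on one path. Put $\omega_n:=n\log\log n$.

**Theorem 1** *There is a constant $C$ such that the following hold for all large $n$.*

*(a) For every $x\in\mathbf T_n$,*
$$\delta(x,s)\ge 1-\frac1{\log n}\ \text{ if } s\le\tau(x)-C\omega_n,\qquad \delta(x,s)\le\frac1{\log n}\ \text{ if } s\ge\tau(x)+C\omega_n .$$

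*(b) For every $x\in\mathbf T_n$,*
$$\tfrac12n\log n-C\omega_n\ \le\ \tau(x)\ \le\ \tfrac12 n\log\big(nR(x)\big)+C\omega_n .$$

*(c) If $x$ is a caterpillar, then $|\tau(x)-\frac34n\log n|\le C\omega_n$.*

*(d) A proportion $1-o(1)$ of the trees $x\in\mathbf T_n$ satisfy $|\tau(x)-n\log n|\le C\omega_n$.*

*(e) For each $c\in[\frac12,1]$ there is an $x\in\mathbf T_n$ with $|\tau(x)-c\,n\log n|\le C\omega_n$.*

Since $R(x)\le n$, typical trees are the slowest, up to $O(\omega_n)$. The balanced tree with $n=2^k$ leaves has $R(x)=1$, so it is the fastest in the same sense. The constants $\frac12$, $\frac34$ and $1$ are also those of the random transposition shuffle [7], the random-to-random shuffle [4, 21] and the top-to-random shuffle [2]. Here one chain produces all three.

The following heuristic, which the proofs do not rely on, explains the constants. After $s$ steps about $ne^{-s/n}$ leaves have not moved. Suppose that the shape alone lets us sort the leaves into $r$ equal classes according to their original locations. By chance about $n/r$ labels lie in their original class, with fluctuations of order $\sqrt{n/r}$. So the unmoved leaves are visible until $s\approx\frac12n\log(nr)$. Up to logarithmic factors, $r$ is $1$ for the balanced tree, $\sqrt n$ for the caterpillar and $n$ for a typical tree.

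The proof uses four tools.

- A dual particle system which does not depend on the tree (section 2).
- Rules for recognizing a leaf from the shape around it (section 3).
- A bound in terms of the overlap between two matchings of the current shape with the initial tree (section 4).
- A gradient estimate for the chain, combined with the varentropy method of Salez [19] and Pedrotti and Salez [16] (section 5).

Most of the work concerns relative entropy, written $D(\cdot\|\cdot)$. Set
$$H(x,s):=D(\mu_s\|\bar\mu_s),\qquad \tau^{\rm ent}(x):=\min\{s:H(x,s)\le1\}.$$
Then $H(x,s)$ is nonincreasing in $s$. If $\nu$ is invariant under relabeling, then $D(\mu\|\nu)=D(\mu\|\bar\mu)+D(\bar\mu\|\nu)$, so
$$D(\mu\|\bar\mu)\le D(\mu\|\nu). \tag{1}$$
We also use the variational inequality, valid for any laws $\mu,\nu$ and any function $F$,
$$D(\mu\|\nu)\ge \mu(F)-\log\nu(e^F). \tag{2}$$
Sections 3 and 4 prove (b), (c) and (d) for $\tau^{\rm ent}$, and section 5 shows that the cutoff occurs at $\tau^{\rm ent}$. Throughout, $n$ is large and implied constants are absolute.

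## 2 A dual particle system

### 2.1 The construction

For a cladogram $y$ and a set $S$ of at least three of its leaves, let $y|_S$ be the cladogram obtained by deleting the other leaves. Write $y-i$ for the result of deleting the single leaf $i$.

Each edge of $y|_S$ corresponds to a path in $y$. The *block* of that edge consists of the path and the subtrees hanging from its interior vertices. The blocks partition the edges of $y$, and a block containing $\ell$ leaves outside $S$ has $2\ell+1$ edges.

For a cladogram $w$ on an $m$-element set $S\subset[n]$, let $\Lambda_w$ be the uniform law on $\{y\in\mathbf T_n:y|_S=w\}$. We can sample from $\Lambda_w$ by attaching the missing leaves in any fixed order, each to a uniform edge, as in Rémy's algorithm [17]. The number of possible outcomes is $N_m:=\prod_{k=m}^{n-1}(2k-3)$.

A state of the particle system is an injection $\varphi$ from a set $A\subset[n]$ into $[n]$. We say that particle $a\in A$ occupies site $\varphi(a)$. Initially $A_0=[n]$ and $\varphi_0$ is the identity. A step from a state with $m$ particles is as follows.

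> Pick a uniform site. If it is vacant, do nothing. If it is occupied, its particle dies with probability $\frac{2m-5}{2n-5}$, and otherwise jumps to a uniform vacant site.

When $m=3$ we suppress deaths, so that the chosen particle always jumps. Let $w_s:=\varphi_s(x|_{A_s})$ be the tree $x|_{A_s}$ with each leaf $a$ relabeled $\varphi_s(a)$.

**Lemma 2** $\mu_s=E\,\Lambda_{w_s}$.

*Proof.* By induction it suffices to compute $\Lambda_wP$, where $w$ has label set $S$ of size $m$. If $m=3$ then $\Lambda_w$ is uniform on $\mathbf T_n$ whatever the labels, and there is nothing to check. Let $m\ge4$, and suppose leaf $i$ is moved. If $i\notin S$, we may regard $i$ as the last leaf attached, so $\Lambda_w$ is preserved.

Let $i\in S$, and let $\alpha$ be the edge of $w-i$ at which $i$ is attached in $w$. After the move, the probability of a tree $y$ is zero unless $y|_{S\setminus\{i\}}=w-i$. In that case it equals $1/((2n-5)N_m)$ times the number of edges of $y-i$ in the block of $\alpha$. That number is one plus twice the number of leaves $j\notin S$ in the block.

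Such a leaf $j$ lies in the block exactly when $y$ restricts to $w^{i\to j}$, the tree $w$ with $i$ renamed $j$. Since $N_{m-1}=(2m-5)N_m$, the law after the move is
$$\frac{2m-5}{2n-5}\,\Lambda_{w-i}+\frac2{2n-5}\sum_{j\notin S}\Lambda_{w^{i\to j}} .$$
This agrees with the rule for the particle at site $i$. ∎

Lemma 2 is a labeled refinement of the commutation relation used for unlabeled chains in [12] and [8, section 5.6]. Other intertwinings and dualities for this chain appear in [10, 14]. The particles are nearly coalescing random walks on the complete graph, in line with the voter model analogy in [1].

It is useful to number the particles so that the highest-numbered one always dies first. Let $M=(M_s)$ be the process $(|A_s|)$, and let $I_m$ be the set of injections $[m]\to[n]$. Then $M$ is a Markov chain, which moves from $m\ge4$ to $m-1$ with probability
$$\frac{m(2m-5)}{n(2n-5)} . \tag{3}$$
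Let $Q_m$ be the kernel on $I_m$ under which, with probability $\frac{2m}{2n+2m-5}$, a uniform particle jumps to a uniform vacant site, and otherwise nothing happens. For $4\le m<n$ this is the law of a step given that there is no death.

Let $h_0$ be a uniform permutation independent of $M$. Given $M$, define $h_s\in I_{M_s}$ by discarding the last coordinate at each death, and by making a step conditioned on no death at the other times. By symmetry among the living particles, we may take
$$A_s=h_0([M_s]),\qquad \varphi_s=h_s\circ h_0^{-1}.$$
In particular, $A_s$ is a uniform $M_s$-element set given $M$. Also $w_s=h_s(Y_s)$, where $Y_s:=h_0^{-1}(x|_{A_s})$ is a cladogram on $[M_s]$.

Suppose $M$ and $Y_s$ are measurable with respect to a $\sigma$-field $\mathcal F$. Replacing $h_s$ in Lemma 2 by an independent uniform element of $I_{M_s}$ gives a law invariant under relabeling. So (1), convexity and the data processing inequality give
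$$D(\mu_s\|\bar\mu_s)\le E\,D\big({\rm law}(h_s\mid\mathcal F)\,\big\|\,{\rm uniform}\big). \tag{4}$$
The same holds for a random initial tree independent of the particle system.

### 2.2 A death chain

Put $s^*:=\lfloor5n\log n\rfloor$, and define the event
$$G:=\Big\{M_s\le\frac{10n^2}s\ \text{ for all }1\le s\le s^*,\quad M_{s^*}\ge\frac n{50\log n}\Big\}.$$

**Lemma 3** $P(G^c)\le e^{-\sqrt n}$.

*Proof.* Let $k$ be an integer with $n/(50\log n)\le k<n$. For $k<m\le2k$, the probability (3) lies between $k^2/(2n^2)$ and $4k^2/n^2$. By Chernoff's bounds, the time which $M$ spends in $(k,2k]$ exceeds $\lceil4n^2/k\rceil$ with probability at most $e^{-k/4}$. If $2k\le n$, that time is at most $n^2/(8k)$ with probability at most $e^{-k/6}$.

The union of these exceptional events has probability at most $e^{-\sqrt n}$. Outside it, summing over $k,2k,4k,\dots$ shows that $M$ reaches $k$ by time $9n^2/k$. Taking $k=\lceil9n^2/s\rceil$ gives the first condition in $G$, which is trivial if this $k$ is at least $n$. Taking $k=\lceil n/(50\log n)\rceil$ in the other bound gives the second condition. ∎

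On $G$ we have $M_s\le n/6$ for $s\ge60n$. There are fewer than $n$ deaths in all.

### 2.3 Two contraction estimates

We recall some standard representation theory of symmetric groups (see [6]). Write $S^\lambda$ for the irreducible representation indexed by the partition $\lambda$. The sum of all transpositions acts on $S^\lambda$ as the scalar $c(\lambda)$, the sum over the boxes of $\lambda$ of column index minus row index.

Under permutations of sites and of particles, the functions on $I_m$ decompose as $\bigoplus S^\lambda\otimes S^\kappa$. By Pieri's rule, the sum is over partitions $\lambda$ of $n$ and $\kappa\subset\lambda$ of $m$ such that the boxes of $\lambda/\kappa$ lie in distinct columns. Call the sum of the components with $\lambda_1=n-d$ *level $d$*. Densities and $L^2$ norms are taken with respect to uniform laws. Set
$$\theta_s:=e^{-s/n}\log^{11}n .$$

**Lemma 4** *Fix $s\le s^*$ and a path of $M$ in $G$. The linear map taking the density of $h_0$ to the density of $h_s$ preserves levels, and has norm at most $\theta_s^{\,d}$ on level $d$.*

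*Proof.* Each step commutes with permutations of the sites and takes the uniform law to the uniform law. So it preserves levels and has norm at most 1.

Let $J$ be the sum of the $m(n-m)$ possible jumps on $I_m$. Its spectrum is known [3], and we recall the argument. A transposition of two sites either transposes two particles, or does nothing, or is a jump. So on $S^\lambda\otimes S^\kappa$,
$$J=c(\lambda)-c(\kappa)-\tbinom{n-m}2 .$$
At level $d$, the $n-m$ boxes of $\lambda/\kappa$ occupy distinct columns among the first $n-d$. Hence $c(\lambda)-c(\kappa)\le(n-m)(n-d-1)-\binom{n-m}2$, which gives $J\le(n-m)(m-d)$.

It follows that for $m\le n/6$ the eigenvalues of the symmetric kernel $Q_m$ on level $d$ lie in $[0,1-\frac d{n+m}]$. They are nonnegative because $Q_m$ holds with probability at least $1/2$. Summing over the steps $u\in[60n,s)$ without a death,
$$\sum\frac1{n+M_u}\ \ge\ \frac{s-61n}n-\sum_{60n\le u<s}\frac{10}u\ \ge\ \frac sn-10\log\log n-O(1).$$
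Multiplying the bounds for these steps proves the lemma. ∎

The second estimate is an entropy decay, of the kind proved for random transpositions in [13].

**Lemma 5** *For all $x$ and $s$, and all $u\le s^*$, we have $H(x,s+u)=O\big(e^{-u/(5n)}\big)\,H(x,s)$.*

*Proof.* We first show that for $m\le n/6$ the kernel $Q_m$ multiplies entropy relative to the uniform law by at most $1-\frac1{5n}$.

Let $h\in I_m$ have an arbitrary law, with relative entropy $D$. For $a\notin B\subset[m]$, let $k(a|B)$ be the expected entropy of the law of $h(a)$ given $h|_B$, relative to the uniform law on $[n]\setminus h(B)$. Let $k_j$ be the average of $k(a|B)$ over such pairs with $|B|=j$. By the chain rule, $D=k_0+\dots+k_{m-1}$. We claim that
$$k_j\le4k_{m-1}. \tag{5}$$

Fix $B$ of size $j<m-1$ and $a\notin B$, and condition on $h|_B$. Let $p$ be the uniform law on $[n]\setminus h(B)$, and let $q_b$ be the conditional law of $h(b)$. Let $\bar q$ be the average of $q_b$ over $b\notin B\cup\{a\}$. Let $v$ be the conditional mean of the uniform law on $[n]\setminus h([m]\setminus\{a\})$. Then
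$$v=(1+\gamma)p-\gamma\bar q,\qquad \gamma:=\frac{m-1-j}{n-m+1}\le\frac15 .$$
Since $v\ge0$, we have $\bar q/p\le(1+\gamma)/\gamma$. For $K\ge1$ and $0\le r\le K$ we have $r\log r-r+1\ge(r-1)^2/(2K)$. Therefore
$$\chi^2(v\|p)=\gamma^2\chi^2(\bar q\|p)\le2\gamma(1+\gamma)D(\bar q\|p)\le\tfrac12D(\bar q\|p).$$
Applying (2) with $F=\log(v/p)$,
$$D(q_a\|p)=D(q_a\|v)+q_a(F)\le2D(q_a\|v)+\chi^2(v\|p).$$
By convexity, $E\,D(q_a\|v)\le k(a\,|\,[m]\setminus\{a\})$, and $D(\bar q\|p)$ is at most the average of the $D(q_b\|p)$. Averaging over $a$ and $B$ gives $k_j\le2k_{m-1}+\frac12k_j$, which is (5).

Consider the update which picks a uniform particle and resamples its site uniformly among those not occupied by the others. By the chain rule and convexity, it lowers the relative entropy by at least $k_{m-1}\ge D/(4m)$. The kernel $Q_m$ performs this update with probability $\frac{2m}{2n+2m-5}\cdot\frac{n-m+1}{n-m}\in[\frac m{n+m},1]$, and otherwise holds. This gives the factor $1-\frac1{4(n+m)}\le1-\frac1{5n}$.

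Now restart the chain from a tree $X$ with law $\mu_s$. Fix a representative of each shape, let $\xi$ be the representative of the shape of $X$, and choose $\sigma$ uniformly among the permutations with $\sigma\xi=X$. The expected relative entropy of $\sigma$ given $\xi$ equals $H(x,s)$.

Take $h_0=\sigma\rho$ with $\rho$ an independent uniform permutation, so that $h_0$ is uniform and independent of $X$. Then $Y_u=(\rho^{-1}\xi)|_{[M_u]}$, and (4) applies with $\mathcal F$ generated by $(\xi,\rho,M)$. Given $\mathcal F$, no step increases the relative entropy of $h$, and on $G$ at least $u-61n$ steps multiply it by at most $1-\frac1{5n}$. Since $M$ is independent of $(\xi,\rho,\sigma)$,
$$H(x,s+u)\le\big(e^{-(u-61n)/(5n)}+e^{-\sqrt n}\big)H(x,s).$$
The first term dominates for $u\le s^*$. ∎

In particular,
$$H(x,s)\le\log^{12}n\quad\text{implies}\quad\tau^{\rm ent}(x)\le s+O(\omega_n). \tag{6}$$

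## 3 The lower bounds

At a given time $s$, let $U_i$ be the event that site $i$ has never been picked. It has probability $(1-1/n)^s$, and it implies that $i\in A_s$ and $\varphi_s(i)=i$.

### 3.1 Pairs of leaves

Every $x\in\mathbf T_n$ has at least $n/4$ disjoint pairs of leaves at distance at most 3. To see this, let $c_j$ be the number of branchpoints adjacent to exactly $j$ leaves, so that $c_1+2c_2=n$. The branchpoints counted by $c_1$ form at most $2c_2-3$ paths. Pair consecutive leaves along these paths, and pair leaves which share a branchpoint. This gives at least $c_2+\max(0,c_1/2-c_2)\ge n/4$ pairs.

Fix $\lfloor n/4\rfloor$ such pairs, and let $N(y)$ count those which are at distance at most 3 in $y$. A leaf has at most four other leaves within distance 3. Revealing a uniform labeling one pair at a time, we get
$$\bar\mu_s(e^N)\le\big(1+8(e-1)/n\big)^{n/4}\le e^4 .$$

Take $s=\lfloor\frac12n\log n-\omega_n\rfloor$. For each pair $\{i,j\}$, the event $U_i\cap U_j\cap G$ has probability $(1+o(1))n^{-1}\log^2n$. On this event $i$ and $j$ are at distance at most 3 in $w_s$. The conditional chance that no missing leaf is attached to the path between them is at least
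$$\prod_{k=M_s}^{n-1}\Big(1-\frac3{2k-3}\Big)=\Omega\big((M_s/n)^{3/2}\big)=\Omega(\log^{-3/2}n).$$
So $\mu_s(N)=\Omega(\sqrt{\log n})$, and (2) gives $H(x,s)>1$. Thus for every $x$,
$$\tau^{\rm ent}(x)\ge\tfrac12n\log n-\omega_n. \tag{7}$$

### 3.2 Recognizing leaves

A *recognition rule of size $L$* assigns to each $i\in[n]$ and $y\in\mathbf T_n$ a set $C_i(y)$ of at most $L$ leaves, in such a way that $C_i(\sigma y)=\sigma C_i(y)$ for every permutation $\sigma$. We think of $C_i(y)$ as a list of candidates for the original leaf $i$, chosen without looking at the labels.

Given the particle system at time $s$, let $Z$ have law $\Lambda_{x|_{A_s}}$.

**Lemma 6** *Let $1\le L\le n^{2/3}$ and $s=\lfloor n\log(n/\sqrt L)-4n\rfloor$. If some recognition rule of size $L$ satisfies*
$$\frac1n\sum_iP\big(i\in C_i(Z)\mid U_i\big)\ge\frac12, \tag{8}$$
*then $\tau^{\rm ent}(x)>s$.*

*Proof.* Write $A=A_s$, $m=M_s$ and $\theta=\theta_s$. Extend $\varphi_s$ uniformly at random to a permutation $\Phi$. Then $\Phi Z$ has law $\mu_s$, and $\Phi$ and $Z$ are independent given $(M,A)$. We first show that on $G$,
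$$P(\Phi(b)=i\mid M,A)\ge\frac1n-\frac{2\theta}m\qquad\text{for }b\ne i. \tag{9}$$

For $b\in A$, symmetry shows that this conditional probability takes only three values, depending on $M$. Call them $\alpha$ if $i=b$, $\beta$ if $i\in A\setminus\{b\}$, and $\gamma$ if $i\notin A$. The functions
$$F_0(h)=1_{\{i\in h([m])\}}-m/n,\qquad F_1(h)=1_{\{h(1)=i\}}-1_{\{h(2)=i\}}$$
lie in level 1, and
$$E(F_0(h_s)\mid M,h_0)=(1-n\gamma)F_0(h_0),\qquad E(F_1(h_s)\mid M,h_0)=(\alpha-\beta)F_1(h_0).$$
The adjoint form of Lemma 4 gives $|1-n\gamma|\le\theta$ and $|\alpha-\beta|\le\theta$. Since $(\alpha-\beta)+m\beta+(n-m)\gamma=1$, it follows that $|\beta-1/n|\le2\theta/m$.

For $b\notin A$, the probability in (9) is the chance that site $i$ is vacant, divided by $n-m$. By the formula for $F_0$, this is within $\theta/(n-m)$ of $1/n$. This proves (9).

Put $N(y)=\sum_i1_{\{i\in C_i(y)\}}$ and $\bar N(y)=\frac1n\sum_i|C_i(y)|\le L$. Then
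$$\mu_s(N)=\sum_{i,b}P\big(b\in C_i(Z),\ \Phi(b)=i\big).$$
By (8), the terms with $b=i$ contribute at least $\frac n2(1-1/n)^s\ge25\sqrt L$. By (9), the other terms contribute at least
$$\mu_s(\bar N)-1-LP(G^c)-100L\theta\log n=\mu_s(\bar N)-1-o(\sqrt L).$$
Hence $\mu_s(N-\bar N)\ge20\sqrt L$.

The inequality of Carlen, Lieb and Loss [5] says that, for a uniform permutation $\sigma$ of $[n]$ and nonnegative functions $g_i$,
$$E\prod_ig_i(\sigma(i))\le\prod_i\Big(\frac1n\sum_jg_i(j)^2\Big)^{1/2}.$$
Apply it given the shape, with $g_i=\exp(t1_{C_i})$ and $t=1/(2\sqrt L)$. Since $e^{2t}-1\le2t+4t^2$, the function $F=tN-(t+2t^2)\bar N$ satisfies $\bar\mu_s(e^F)\le1$. Now (2) gives $H(x,s)\ge20t\sqrt L-2t^2L>1$. ∎

In both applications below, a candidate set with more than $L$ elements is replaced by the empty set. Note that $P(G\mid U_i)\to1$. Also, given $U_i$ and $M$, the set $A_s$ is uniform among the $M_s$-element sets containing $i$.

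### 3.3 The caterpillar

We may assume that the leaves of $x$ are labeled in order along its path. Put $\Delta=\sqrt n\log n$ and $L=7\Delta$. For $n/8\le i\le7n/8$, place a leaf $j$ in $C_i(y)$ if some branchpoint of $y$ has both

- a branch which contains $j$ and has at most $\Delta$ leaves, and
- another branch whose number of leaves is within $\Delta$ of $i$.

For other $i$, let $C_i(y)$ be empty.

Fix $i\in[n/8,7n/8]$, and condition on $U_i$ and on a path of $M$ in $G$. Write $A=A_s$ and $m=M_s$, so that $m$ has order $n/\log n$. The tree $x|_A$ is a caterpillar, and the growth from $x|_A$ to $Z$ is a Pólya urn on its $2m-3$ blocks. So the number of new leaves in $r$ given blocks is beta-binomial, with mean $r(n-m)/(2m-3)$ and variance $O(rn^2/m^2)$.

Take $r=1$. By Chebyshev's inequality, the chance that some block gains $\Delta-1$ or more leaves is $O(n^2/(m\Delta^2))=o(1)$.

Next consider the branchpoint of $x|_A$ adjacent to $i$. Its left branch has $i':=|A\cap[1,i)|$ leaves and $2i'-1$ edges, where $i'$ has mean $im/n+O(1)$ and variance at most $m$. Since $n/\sqrt m=o(\Delta)$, the number of leaves in the corresponding branch of $Z$ is within $\Delta$ of $i$ with probability $1-o(1)$. When both of these likely events occur, $i$ is a candidate.

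We check that there are then at most $L$ candidates. Every subtree of $Z$ hanging from the path between $\min A$ and $\max A$ has at most $\Delta$ leaves. A branchpoint as in the definition of $C_i$ has two branches with more than $n/10$ leaves each. So it lies on that path, and its small branch is the hanging subtree. If we list the leaves in order along the path, each candidate therefore has rank in $(i-\Delta,i+2\Delta]$, counted from one of the two ends. There are at most $7\Delta$ such leaves.

The left side of (8) is thus at least $\frac34-o(1)$. For a caterpillar we conclude that
$$\tau^{\rm ent}(x)\ge\tfrac34n\log n-O(\omega_n). \tag{10}$$

### 3.4 Random trees

In this section set
$$\ell=\lceil3\log n\rceil,\quad \Delta=\log^3n,\quad K=\log^{10}n,\quad S=\log^{13}n,\quad L=\log^{14}n .$$

A *clade* is the set of leaves on one side of an edge. Two clades with fewer than $n/2$ leaves each are nested or disjoint. Those containing a leaf $i$ form a chain $\{i\}=B_0\subset B_1\subset\cdots$. The differences $B_j\setminus B_{j-1}$ are also clades, which we call the *side clades* of $i$. A side clade is *large* if it has at least $K$ leaves.

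Let $B(i)$ be the first $B_j$ which contains $\ell$ large side clades. If it exists and has at most $2S$ leaves, the *signature* of $i$ is the word in $\{0,1\}^\ell$ recording which of these large side clades have at least $4K$ leaves. Otherwise $i$ has no signature.

Call $i$ *robust* if $B(i)$ exists, $|B(i)|\le S$, and no side clade in $B(i)$ has a size whose square root is within $\Delta$ of $\sqrt K$ or of $2\sqrt K$.

**Lemma 7** *In a uniform element of $\mathbf T_n$, with probability $1-o(1)$ a given leaf $i$ is robust and at most $L$ leaves have its signature.*

*Proof.* There are $(2k-3)!!$ rooted binary trees on $k$ labeled leaves, and $|\mathbf T_n|=(2n-5)!!$. Contracting $B_r$ to a leaf, the chance that the first $r$ side clades have sizes $k_1,\dots,k_r$, with sum $k\le2S$, is
$$\frac{(n-1)!}{(n-1-k)!}\,\frac{(2n-2k-5)!!}{(2n-5)!!}\prod_{j}\frac{(2k_j-3)!!}{k_j!}=(1+o(1))\prod_jc_{k_j}$$
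uniformly, where $c_k:=(2k-3)!!/(2^kk!)$. The same count gives the corresponding product formula for two leaves whose clades are required to be disjoint.

The $c_k$ are the coefficients of $1-\sqrt{1-z}$. So they sum to 1, and $c_k\sim k^{-3/2}/(2\sqrt\pi)$. Consider i.i.d. sizes $\xi_j$ with this law, stopped at the $\ell$th large one. The mean number of terms is $O(\ell\sqrt K)$.

By Wald's identity, $E\sum\min(\xi_j,S)=O(\ell\sqrt{KS})=o(S)$. Similarly, the mean number of terms whose square root is within $\Delta$ of $\sqrt K$ or $2\sqrt K$ is $O(\ell\sqrt K\cdot\Delta/K)=o(1)$. So $i$ is robust with probability $1-o(1)$.

In the i.i.d. model the letters of the signature are independent, and each equals 1 with probability $\frac12+o(1)$. So the chance that $i$ and a given leaf $j$ have the same signature, with $B(i)$ and $B(j)$ disjoint, is at most $(\frac12+o(1))^\ell\le1/n$. If instead these clades meet, then $j$ lies in the largest clade of size at most $2S$ containing $i$. The mean number of leaves with the signature of $i$ is therefore at most $2S+1=o(L)$. ∎

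Let $C_i(y)$ be the set of leaves whose signature in $y$ exists and equals the signature of $i$ in $x$. Take $x$ uniform and independent of the particle system. Condition on $U_i$ and on a path of $M$ in $G$, and write $A=A_s$ and $m=M_s$. Each of $x$ and $Z$ is then a uniform cladogram independent of $A$, and $x|_A=Z|_A$.

Hoeffding's inequality for sampling without replacement shows that, with probability $1-o(1)$, every clade $B$ of $x$ or of $Z$ satisfies
$$\big|\,|B\cap A|-|B|m/n\,\big|\le\sqrt{|B|}\,\log n .$$
Indeed each of the $O(n)$ clades fails with probability at most $2e^{-2\log^2n}$ for a uniform $m$-element set, and conditioning on $i\in A$ costs a factor of at most $n$.

On this event a clade disjoint from $A$ has at most $\Delta^2<K$ leaves. Moreover, if clades $B$ of $x$ and $B'$ of $Z$ have the same intersection with $A$, then
$$\big|\sqrt{|B|}-\sqrt{|B'|}\big|\le(n/m)\log n\le\Delta. \tag{11}$$

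Suppose also that $i$ is robust in $x$. Let $B'$ be the smallest clade of $Z$ with $B'\cap A=B(i)\cap A$. By (11), $|B'|\le2S$. Because $x|_A=Z|_A$, the side clades of $i$ in $B(i)$ which meet $A$ correspond, in order, to the side clades of $i$ in $B'$ which meet $A$. Corresponding clades have the same intersection with $A$. By (11) and robustness, their sizes lie on the same side of $K$, and on the same side of $4K$. Side clades which miss $A$ are not large. So $i$ has the same signature in $Z$ as in $x$.

Applying Lemma 7 to both $x$ and $Z$, we see that the left side of (8), averaged over $x$, tends to 1. Hence a proportion $1-o(1)$ of the trees $x$ satisfy (8), and for these
$$\tau^{\rm ent}(x)\ge n\log n-O(\omega_n). \tag{12}$$

## 4 The upper bounds

### 4.1 An overlap inequality

Fix $s\le s^*$. Let $\mathcal F$ be generated by $M$ and some function of $(M,h_0)$, chosen so that $Y_s$ is $\mathcal F$-measurable. Let $h_0'$ be a conditionally independent copy of $h_0$ given $\mathcal F$. Define the *overlap*
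$$V:=|\{k\in[n]:h_0(k)=h_0'(k)\}|.$$
The next bound is in the spirit of the exponential moment lemma of Miller and Peres [15].

**Lemma 8** *With $\zeta:=n\theta_s^2$,*
$$H(x,s)\le E\big[1_G\log E\big((1+\zeta)^V\mid\mathcal F\big)\big]+o(1).$$

*Proof.* We use (4). The event $G^c$ contributes at most $e^{-\sqrt n}\log n!=o(1)$. On $G$, let $f$ be the conditional density of $h_0$, and let $f_d$ be its component in level $d$.

For $B\subset[n]$, let $E_B$ denote conditional expectation given $h_0|_B$ under the uniform law. The operator $\sum_{|B|=d}E_B$ is positive semidefinite. It is convolution by a class function, so it acts on each $S^\lambda$ as a scalar.

Suppose $\lambda_1=n-d$, and let $\lambda^-$ be $\lambda$ without its first row. The trace of $E_B$ on $S^\lambda$ is the dimension of the space of vectors fixed by the permutations of $[n]\setminus B$. By the branching rule this is $\dim S^{\lambda^-}$. So the scalar is $\binom nd\dim S^{\lambda^-}/\dim S^\lambda$. This is at least 1, because a standard tableau is determined by its part below the first row. Therefore
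$$\|f_d\|^2\le\sum_{|B|=d}\|E_Bf\|^2=\frac{n!}{(n-d)!}\sum_{|B|=d}P(h_0|_B=h_0'|_B\mid\mathcal F)\le n^d\,E\Big(\binom Vd\Bigm|\mathcal F\Big).$$

By Lemma 4, the conditional density of $h_s$ has squared norm at most $\sum_d\theta_s^{2d}\|f_d\|^2\le E((1+\zeta)^V\mid\mathcal F)$. By Jensen's inequality, relative entropy is at most the logarithm of this squared norm. ∎

### 4.2 Trees with symmetries

Let $\mathcal F$ be generated by $M$ and the cladogram $h_0^{-1}x$. Given $\mathcal F$, the permutation $h_0$ is uniform on a coset of the automorphism group of the shape of $x$. So $V$ is distributed as the number of leaves fixed by a uniform automorphism. By Burnside's lemma, $d!\,E\binom Vd$ is the number of orbits on ordered $d$-tuples of distinct leaves.

Write $R=R(x)$. We claim that the subgroup fixing $j\ge1$ given leaves has at most $2jR\log n$ orbits on the other leaves.

Root the tree at its center, a vertex or midpoint of an edge which every automorphism fixes. Let $\mathcal O$ be an orbit of leaves. In the subtree spanned by the root and $\mathcal O$, the automorphisms act transitively on each generation. So at most $\log_2n$ generations of this subtree branch. Consequently, of the subtrees hanging from the path between the root and any one leaf, at most $\log_2n+2\le2\log n$ meet $\mathcal O$. At most $2j\log n$ of the subtrees hanging from the union of the $j$ paths therefore meet $\mathcal O$.

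If two leaves of $\mathcal O$ lie in the same hanging subtree, an automorphism taking one to the other maps that subtree to itself. We may replace it by the identity outside the subtree, and it then fixes the $j$ given leaves. This proves the claim.

Choosing the entries of a tuple one at a time, we obtain $E\binom Vd\le(2R\log n)^d$. At $s=\lceil\frac12n\log(nR)+12\omega_n\rceil$ we have $2\zeta R\log n\le\frac12$, so $E((1+\zeta)^V\mid\mathcal F)\le2$. Lemma 8 gives $H(x,s)\le\log2+o(1)$. Thus for every $x$,
$$\tau^{\rm ent}(x)\le\tfrac12n\log(nR(x))+O(\omega_n). \tag{13}$$

### 4.3 The caterpillar

Label the caterpillar in order, and write $m=M_s$. Let $\mathcal F$ be generated by $M$ and the relative order of $h_0(1),\dots,h_0(m)$. This determines $Y_s$.

Given $\mathcal F$, the sets $h_0([m])=\{a_1<\dots<a_m\}$ and $h_0'([m])=\{a_1'<\dots<a_m'\}$ are independent and uniform. The overlap within $[m]$ is $V_1:=|\{j\le m:a_j=a_j'\}|$.

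The other coordinates are filled in uniformly. Given the first $m$ coordinates of both permutations, agreement on $d$ specified other coordinates has probability at most $(n-m-d)!/(n-m)!$. Expanding in binomial moments gives
$$E\big((1+\zeta)^V\mid\mathcal F\big)\le e^\zeta\,E\big((1+\zeta)^{V_1}\mid\mathcal F\big).$$

Now let $(a_j)$ and $(a_j')$ instead be the success times of two independent sequences of Bernoulli$(m/n)$ trials. We recover the uniform sets by conditioning each sequence to have exactly $m$ successes in its first $n$ trials. Each of these events has probability at least $1/(n+1)$.

Without the conditioning, $a_j-a_j'$ is a random walk, and $a_j$ is a sum of $j$ independent geometric variables. On $G$, for $s\ge60n$, the atoms of these variables are at most $1/6$. The Kolmogorov–Rogozin inequality [18] says that such a sum has atoms of size $O(j^{-1/2})$. Hence $g:=\sum_{j\le n}P(a_j=a_j')=O(\sqrt n)$, and the Markov property gives $E\binom{V_1}d\le g^d$.

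At $s=\lceil\frac34n\log n+12\omega_n\rceil$ we have $\zeta\le1$ and $\zeta g\le\frac12$. So $E((1+\zeta)^V\mid\mathcal F)\le2e(n+1)^2$ on $G$, and Lemma 8 gives $H(x,s)=O(\log n)$. By (6), a caterpillar satisfies
$$\tau^{\rm ent}(x)\le\tfrac34n\log n+O(\omega_n). \tag{14}$$

## 5 The cutoff

We follow the strategy of Pedrotti and Salez [16], with two changes. Our reference law $\bar\mu_s$ moves with time, and their hypothesis of nonnegative curvature is replaced by an estimate which we derive from Lemma 2.

### 5.1 A gradient estimate

For a cladogram $w$, a leaf $a$ and an edge $e$ of $w-a$, let $w^{a,e}$ be the result of moving $a$ to $e$. We call the triple $(w,a,e)$ a *move*. For a function $g$ of cladograms on the label set of $w$, define
$$\Gamma g(w):=\sum_a\sum_e\big(g(w^{a,e})-g(w)\big)^2 .$$
For $g$ on $\mathbf T_n$, write $\Lambda g(w):=\Lambda_w(g)$.

**Lemma 9** *If $w$ has $m\ge4$ leaves, then $\Gamma(\Lambda g)(w)=O\big((n/m)^4\big)\,\Lambda(\Gamma g)(w)$.*

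*Proof.* Put $k=2m-3$. Let $j$ be a new label, and let $\Lambda_1g(w)$ be the average of $g$ over the $k$ *extensions* of $w$ obtained by attaching $j$. We show that
$$\Gamma(\Lambda_1g)(w)\le\frac{k+8}k\,\Lambda_1(\Gamma g)(w). \tag{15}$$
The lemma follows by iteration, since $\prod_{r=m}^{n-1}\frac{2r+5}{2r-3}=O((n/m)^4)$.

Fix $a$, and let $\alpha$ be the edge of $w-a$ at which $a$ is attached. Fix $e\ne\alpha$, and put $w'=w^{a,e}$. We express $k(\Lambda_1g(w')-\Lambda_1g(w))$ as a sum of increments of $g$ along moves which start at extensions of $w$.

There are $k-4$ edges of $w-a$ other than $\alpha$ and $e$. Attaching $j$ to such an edge gives extensions of $w$ and $w'$ which differ by moving $a$ to $e$. This accounts for $k-4$ increments.

Four extensions of $w$ remain. Let $v$ have $j$ on $e$, and let $u_1,u_2,u_3$ have $j$ on the three edges at the branchpoint adjacent to $a$. Likewise the remaining extensions of $w'$ are $u$, with $j$ on $\alpha$, and $v_1,v_2,v_3$, with $j$ on the three edges at the branchpoint adjacent to $a$. Together they contribute
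$$\sum_{r=1}^3\big(g(v_r)-g(v)\big)+\big(g(u)-g(u_1)\big)+\big(g(v)-g(u_2)\big)+\big(g(v)-g(u_3)\big).$$
The first four of these increments are along moves of $a$. The last two are along moves of $j$ to $e$.

Now let $(a,e)$ vary. Each move of $a$ that we used has its target in the block of $e$ relative to $w-a$. So it determines $(a,e)$, and is used only once. A move of $j$ determines $e$, and leaves at most four choices for $a$, since $a$ is adjacent to an endpoint of the edge of $w$ from which $j$ starts. So it is used at most four times.

Apply the Cauchy–Schwarz inequality with weight 1 on the $k$ moves of $a$ and weight 4 on the two moves of $j$. Writing $\nabla g$ for the increment along a move,
$$\big(\Lambda_1g(w')-\Lambda_1g(w)\big)^2\le\frac{k+8}{k^2}\Big(\sum_{\text{moves of }a}(\nabla g)^2+\frac14\sum_{\text{moves of }j}(\nabla g)^2\Big).$$
Summing over $(a,e)$ gives (15). ∎

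Let $P_t:=e^{t(P-I)}$ be the kernel of the chain run for a Poisson$(t)$ number of steps.

**Lemma 10** *For $t\le4n\log n$ and every $g$ on $\mathbf T_n$, we have $\Gamma(P_tg)=O(\log^7n)\,P_t(\Gamma g)$ pointwise.*

*Proof.* Let $(A,\varphi)$ be the state of the particle system after a Poisson$(t)$ number of steps, and put $m=|A|$. Fix $y\in\mathbf T_n$. Since the particle system does not depend on the initial tree, Lemma 2 gives $P_tg(y^{a,e})-P_tg(y)=E\,d_{a,e}$, where
$$d_{a,e}:=\Lambda g\big(\varphi(y^{a,e}|_A)\big)-\Lambda g\big(\varphi(y|_A)\big).$$
This vanishes if $a\notin A$ or $m=3$. Otherwise $y^{a,e}|_A$ is obtained from $y|_A$ by moving $a$ to the edge whose block contains $e$.

Let $b$ be the largest number of edges in a block of $y-a$ relative to $A\setminus\{a\}$, over all $a\in A$. (Put $b=1$ if $m=3$.) Set $W=b(n/m)^4$. By Lemma 9,
$$\sum_{a,e}d_{a,e}^2=O(W)\,\Lambda(\Gamma g)\big(\varphi(y|_A)\big).$$
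Since $(E\,d_{a,e})^2\le EW\cdot E(d_{a,e}^2/W)$, another use of Lemma 2 gives $\Gamma(P_tg)(y)=O(EW)\,P_t(\Gamma g)(y)$.

It remains to bound $EW$. Always $W\le n^5$. By Lemma 3 and the Poisson tail bound, $m\ge n/(50\log n)$ except with probability at most $2e^{-\sqrt n}$.

The leaves hanging from the interior of the path of a block avoid $A$. This set of leaves is determined by $a$ and the two ends of the path, so there are at most $4n^3$ possibilities for it. Given $m\ge n/(50\log n)$, a fixed set of at least $\log^3n$ leaves avoids $A$ with probability at most $\exp(-\frac1{50}\log^2n)$. Hence $W=O(\log^7n)$ outside an event of probability $o(n^{-5})$. ∎

### 5.2 Bounding the entropy

**Lemma 11** *If $s\le2n\log n$ and $\delta(x,s)<1-1/\log n$, then $H(x,s+3n)\le\log^{12}n$.*

*Proof.* For $t\in[s+n,s+2n]$ put
$$\nu_t:=P_t(x,\cdot),\qquad f_t:=\nu_t/\bar\nu_t,\qquad \mathcal H(t):=D(\nu_t\|\bar\nu_t)=\nu_t(\log f_t).$$
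Let $p_0:=1/(n(2n-5))$ be the probability of a given move. Differentiating $P_u[(P_{t-u}g)^2]$ in $u$ and using Lemma 10, we obtain for any $g$
$${\rm var}_{\nu_t}\,g=p_0\int_0^tP_u\,\Gamma(P_{t-u}g)(x)\,du=O(n\log^8n)\;p_0\,\nu_t(\Gamma g). \tag{16}$$

Next we bound the increments of $\log f_t$, as in [19]. Any tree can be reached from any other in at most $n$ moves, by putting the leaves $4,5,\dots,n$ in place in turn. Since $t\ge n$, this gives $\nu_t(y)\ge e^{-t}p_0^n$ for all $y$. The chance of $n^2$ or more steps is at most $e^{-n^2}$, so paths with fewer than $n^2$ steps contribute at least half of $\nu_t(y)$.

If $P(y,z)>0$, appending one move to these paths shows that
$$\nu_t(z)\ge\frac{p_0t}{2n^2}\,\nu_t(y)\ge n^{-4}\nu_t(y).$$
Averaging over relabelings of $x$ gives the same bound for $\bar\nu_t$. So $r(y,z):=\log(f_t(z)/f_t(y))$ satisfies $|r(y,z)|\le8\log n$ whenever $P(y,z)>0$.

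Both $\nu_t$ and $\bar\nu_t$ solve the forward equation of the chain. Hence
$$-\mathcal H'(t)=\sum_{y,z}\nu_t(y)P(y,z)\big(e^{r(y,z)}-1-r(y,z)\big)\ge\frac{p_0\,\nu_t(\Gamma\log f_t)}{2+8\log n},$$
where we used $e^r-1-r\ge r^2/(2+|r|)$. With (16) this gives
$${\rm var}_{\nu_t}\log f_t\le-\mathcal H'(t)\,n\log^{10}n. \tag{17}$$

Put $\eta=1/(2\log n)$. The chance of fewer than $s$ steps is $O(n^{-1}\log n)$, so the hypothesis and the monotonicity of $\delta$ give $\|\nu_t-\bar\nu_t\|_{TV}\le1-\eta$. Markov's inequality gives $\bar\nu_t(f_t>2/\eta)\le\eta/2$. Therefore $\nu_t(f_t\le2/\eta)\ge\eta/2$.

Set $b(t):=\mathcal H(t)-\log(2/\eta)$, which is nonincreasing. If $b(s+2n)>0$, then throughout our interval Chebyshev's inequality and (17) give
$$\tfrac\eta2\,b(t)^2\le-b'(t)\,n\log^{10}n .$$
Integrating $(1/b)'$ over this interval of length $n$, we get $b(s+2n)\le4\log^{11}n$. So in all cases $\mathcal H(s+2n)=O(\log^{11}n)$.

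To return to discrete time, let $\mathcal N$ be Poisson with mean $t=s+2n$, independent of the chain. By (1),
$$E\,H(x,\mathcal N)\le E\,D(\mu_{\mathcal N}\|\bar\nu_t)=\mathcal H(t)+I(\mathcal N;X_{\mathcal N}).$$
The mutual information on the right is at most the Shannon entropy of $\mathcal N$, which is $O(\log n)$. Finally $P(\mathcal N\le s+3n)\ge\frac12$, so monotonicity gives $H(x,s+3n)\le2E\,H(x,\mathcal N)=O(\log^{11}n)$. ∎

### 5.3 Completing the proof of Theorem 1

By (13), $\tau^{\rm ent}(x)\le2n\log n$ for every $x$. Lemma 11 and (6) therefore give a constant $C_1$ such that
$$\delta(x,s)\ge1-1/\log n\qquad\text{for }s\le\tau^{\rm ent}(x)-C_1\omega_n .$$
Lemma 5 and Pinsker's inequality $2\delta^2\le H$ give
$$\delta(x,s)\le1/\log n\qquad\text{for }s\ge\tau^{\rm ent}(x)+11\omega_n .$$
Hence $\tau(x)=\tau^{\rm ent}(x)+O(\omega_n)$ uniformly in $x$, and (a) follows. Part (b) now follows from (7) and (13), part (c) from (10) and (14), and part (d) from (12) and (13).

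For (e), suppose that $x$ and $x'$ differ by moving one leaf $a$. Then $x|_{A_s}=x'|_{A_s}$ whenever $a\notin A_s$. By Lemma 2,
$$|\delta(x,s)-\delta(x',s)|\le2P(a\in A_s)=2\,EM_s/n .$$
Take $s=\lceil\tau(x)+C\omega_n\rceil$, with $C$ as in (a). By (b) and Lemma 3, the right side is $O(1/\log n)$. So (a) gives $\delta(x',s)\le1/4$. By symmetry, $|\tau(x)-\tau(x')|=O(\omega_n)$.

For every $n$ there is a tree with $R(x)\le\log_2n+1$: join complete rooted binary trees whose sizes are the terms of the binary expansion of $n$. By (b), it has $\tau(x)=\frac12n\log n+O(\omega_n)$. Connect it by single moves to a tree as in (d). Along this sequence $\tau$ changes by $O(\omega_n)$ at each move, so it comes within $O(\omega_n)$ of every value between $\frac12n\log n$ and $n\log n$. This proves (e). ∎

## 4 Remarks

1. The distance of $\bar\mu_s$ from the uniform law on $\mathbf T_n$ equals the distance of the shape of $X_s$ from its stationary law. So the labeled and unlabeled distances to stationarity differ by at most $\delta(x,s)$. By Theorem 1 this difference tends to zero, uniformly in $x$, from time $n\log n+O(\omega_n)$ onward. This confirms the expectation in [9] that the labels mix long before the shape. The constant $\frac34$ suggested by the random-to-random shuffle is right for the caterpillar, but too small for almost all trees.

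2. The upper bound in Theorem 1(b) is not sharp for every tree: a caterpillar has $R(x)$ of order $n$. What matters there is an approximate symmetry, namely sliding along the path by about $\sqrt n$. We do not have a combinatorial formula for $\tau(x)$ which accounts for the approximate symmetries of an arbitrary tree.

3. We have not tried to optimize the powers of $\log n$. We do not know whether the window in Theorem 1(a) can be reduced to $O(n)$, or whether the cutoff times in (c) and (d) contain a term of order $n\log\log n$.
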